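\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{\bf Parallel Coloring of Forests by Counting Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grunau, Latypov, Maus, Pai and Uitto [DISC'23] proved that a $3$-coloring, a maximal independent set and a maximal matching of a forest can be found deterministically in $O(\log\log n)$ rounds of low-space massively parallel computation (\mpc), with linear global space. We give a short proof of this theorem, and of the decomposition theorem behind it.

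The earlier proof builds an $H$-decomposition by peeling many partial views of the forest and merging the results. Here the layers come from a formula. Up to a local correction, the layer of a node $v$ is a rounded logarithm of $\sum_y 0.95^{d(v,y)}$. These sums are weighted counts of paths, and we approximate them by a doubling procedure in which every edge stores the smaller of its two sides. The only tools taken from the literature are sorting, prefix sums and the $3$-coloring of graphs of maximum degree two.
\end{abstract}

\section{Introduction}

Coloring, maximal independent set (MIS) and maximal matching on trees have been the subject of a series of papers on massively parallel computation \cite{BFU21,BBD19,GGJ20,LU21,FGG23}. The series led to the following theorem of Grunau, Latypov, Maus, Pai and Uitto, which applies to unrooted forests of arbitrary degree. This paper gives a simpler proof of it.

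\begin{theorem}[{\cite[Theorem 1.1]{GLMPU23}}]\label{thm:main}
A $3$-coloring, an MIS and a maximal matching of any $n$-node forest can be computed deterministically in $O(\log\log n)$ low-space \mpc rounds with $O(n)$ global space.
\end{theorem}

As explained in \cite{GLMPU23}, this number of rounds is optimal among component-stable algorithms if the 1 vs 2 cycle conjecture holds \cite{GKU19,CDP21}. We are concerned only with the upper bound.

\subsection{The \mpc Model and Graph Exponentiation}

Fix any constant $0<\delta<1$. In the low-space \mpc model \cite{KSV10}, a machine holds $O(n^\delta)$ words of $O(\log n)$ bits. In one round it computes on its own data and then sends and receives $O(n^\delta)$ words, to and from any machines. The nodes and edges of the input start out on arbitrary machines, and a node identifier fits in one word. The \emph{global space} is the memory of all machines together, so linear global space means $O(n^{1-\delta})$ machines.

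The usual route to $O(\log\log n)$ rounds is \emph{graph exponentiation} \cite{LW10}. Nodes repeatedly double the radius of the neighborhood they know, until they can simulate a distributed algorithm that takes $O(\log n)$ rounds. The obstacle is space. Already in a star, the neighborhoods of radius two have total size $n^2$.

\subsection{Technical Contribution}

An \emph{$H$-decomposition} \cite{BE10} arranges the nodes of a forest in layers so that no node has more than two neighbors in its own layer or above. As in \cite{GLMPU23}, we derive Theorem~\ref{thm:main} from a \emph{strict} version of this structure (Definition~\ref{def:strict}). We therefore also reprove the second theorem of that paper.

\begin{theorem}[{\cite[Theorem 1.2]{GLMPU23}}]\label{thm:decomp}
A strict $H$-decomposition with $O(\log n)$ layers of any $n$-node forest can be computed deterministically in $O(\log\log n)$ low-space \mpc rounds with $O(n)$ global space.
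\end{theorem}

Nearly all of the work in \cite{GLMPU23} goes into this theorem. The proof there has two parts, and we replace both.

\subparagraph*{Layers from a Formula.}
In \cite{GLMPU23}, each machine runs a conservative peeling process on the part of the forest it has learned. The resulting partial decompositions are merged by proving that they are closed under minima. This handles the nodes of small subtrees, and a generalized rake-and-compress lemma shows that $O(1/\delta)$ such phases exhaust the forest. We instead read the layers off a single function of the nodes. One inequality, proved term by term, supplies everything we need to know about this function.

\subparagraph*{Exponentiation with One Invariant.}
The views in \cite{GLMPU23} come from \emph{balanced exponentiation}, which extends a technique of \cite{BLMOU23} and takes up about sixteen pages of the arXiv version. That procedure tracks several states for nodes and for directions, repairs asymmetric knowledge, and measures progress by distances in a virtual graph. We keep its central idea: avoid the heavier direction, and bound the space by rooting the forest in the analysis. We apply the idea to edges, and we make every choice afresh in each step. The radius then doubles everywhere at once, so there is no separate progress analysis. No view has to fit on one machine, and $\delta$ enters only through sorting and prefix sums.

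\subsection{The Method in a Nutshell}

Let $\lambda=1-\eps$ for a small constant $\eps$, and let $W(v)=\sum_y\lambda^{d(v,y)}$. In a forest, at most one neighbor of $v$ is closer to a given node $y$ than $v$ is. Hence the average of $W$ over any three neighbors of $v$ is at most
\[
\frac{\lambda^{-1}+2\lambda}{3}\,W(v)\approx\Bigl(1-\frac{\eps}{3}\Bigr)W(v).
\]
So $W$ drops by a constant factor from $v$ to all but two of its neighbors. Since $1\le W\le n$, rounding $\log W$ at a suitable scale gives an $H$-decomposition with $O(\log n)$ layers. For two neighbors the same calculation gives the factor $1+O(\eps^2)$, and this lets us make the decomposition strict by moving some nodes up one layer.

To approximate $W$ we must count paths of length $O(\log n)$, which may be too numerous to list. Suppose that each edge has chosen one of its two directions, and that we have listed the paths of length at most $r$ that begin in a chosen direction. Whatever the choices were, every path of length at most $2r$ splits canonically into at most four paths that are listed or have a listed reverse. We can therefore count the longer paths without writing them down. Each edge then chooses the direction with the smaller count, and only those paths are listed. This is no more costly than directing all edges away from a root, which would give $O(r)$ paths per node.

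\subsection{Further Related Work}

\subparagraph*{Trees and Sparse Graphs.}
Before Theorem~\ref{thm:main}, $O(\log\log n)$ rounds were known to suffice on forests for randomized $4$-coloring, MIS and maximal matching \cite{GGJ20}, and for deterministic MIS and maximal matching \cite{FGG23}. Deterministic $3$-coloring took $O(\log^2\log n)$ rounds, or $O(\log\log n)$ rounds for constant degree \cite{LU21,BBF22}. Later work develops exponentiation with pruned views for graphs of any arboricity \cite{GG25,MPS26}. With $\mathrm{poly}(\log\log n)$ rounds, the bounds there exceed the arboricity by a superconstant factor, so they do not imply Theorem~\ref{thm:main}.

\subparagraph*{Origins of the Ingredients.}
Apart from the term $y=v$, the function $W$ is the \emph{decay centrality} of network analysis, which goes back to Jackson and Wolinsky \cite{JW96}. Riveros, Salas and Skibski \cite{RSS22} compare its values at adjacent nodes of a tree, and it is close in spirit to the exponential shifts of Miller, Peng and Xu \cite{MPX13}. We know of no earlier use of it for $H$-decompositions. Our counting and listing of paths is an instance of dynamic programming over an acyclic join \cite{Yan81}.

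The outer steps of the proof are not new, and we include them to keep the paper self-contained. The initial shrinking of the forest uses rake and compress \cite{MR89,CP19} in the manner of \cite{LU21,GLMPU23}. Repairing a decomposition by promoting nodes also appears in \cite{CP19}. The reductions in Section~\ref{sec:coloring} follow \cite{LU21,GLMPU23}.

\subsection{Outline}

Section~\ref{sec:prelim} states the standard tools. Section~\ref{sec:strict} turns an estimate of $W$ into a strict $H$-decomposition. Sections~\ref{sec:mpc} and~\ref{sec:coloring} prove Theorems~\ref{thm:decomp} and~\ref{thm:main}, given a subroutine that computes the estimate. Section~\ref{sec:exp} supplies that subroutine.

\section{Preliminaries and Notation}\label{sec:prelim}

The input is a forest $F$ with $n$ nodes, where we may assume that $n$ exceeds any fixed constant. The letter $G$ denotes an induced subforest of $F$, and $d(u,v)$ is the distance in $G$. The length $|P|$ of a path $P$ is its number of edges. Word size and local space always refer to the original $n$.

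We use two classical results.

\begin{fact}[\cite{Goo99,GSZ11}]\label{fact:sort}
Consider a list of equally sized records, each of $O(\log n)$ words, with $O(n)$ words in total. Sorting the list, and computing its prefix sums under an associative operation on records, can be done deterministically in $O(1)$ low-space \mpc rounds with $O(n)$ global space.
\end{fact}

Here a record is treated as one item, and a machine has room for at least $n^{\delta/2}$ items. Fact~\ref{fact:sort} lets us answer a batch of queries of the following kinds to a sorted list in $O(1)$ rounds, provided that the queries and answers take $O(n)$ words in total.
\begin{itemize}
\item A \emph{lookup} fetches the last record whose key is at most a given key. Sort the queries into the list, and copy each record forward by a prefix computation.
\item A \emph{range sum} adds up a field over an interval of keys. This takes two lookups in the list of prefix sums.
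\item A \emph{range listing} produces a pair (query, record) for every record in an interval of keys. Count the pairs of each query by a range sum, and assign them output positions by prefix sums. Each position then looks up its query and, by rank, its record.
\end{itemize}
In particular, in $O(1)$ rounds every node can count its neighbors with a given mark and select the one with the least identifier, regardless of degrees.

\begin{fact}[\cite{CV86,GPS88,Lin92}]\label{fact:linial}
A graph of maximum degree two with distinct $O(\log n)$-bit identifiers can be $3$-colored deterministically in $O(\log^* n)$ rounds, in each of which neighbors exchange $O(\log n)$ bits.
\end{fact}

Each such round is simulated in \mpc by lookups.

\section{Strict \texorpdfstring{$H$}{H}-decompositions}\label{sec:strict}

This section is purely combinatorial. A \emph{layering} of $G$ is a map $\ell\colon V(G)\to\{1,2,\dots\}$. We say that $x$ is \emph{higher} than $v$ if $\ell(x)>\ell(v)$. A \emph{pivot} is a node with no higher neighbor.

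\begin{definition}[Strict $H$-Decomposition]\label{def:strict}
A layering $\ell$ is an \emph{$H$-decomposition} if each node $v$ has at most two neighbors $x$ with $\ell(x)\ge\ell(v)$. A \emph{dip} of $\ell$ is a path of length two or three whose inner nodes share a layer and whose ends are both higher than the inner nodes. An $H$-decomposition is \emph{strict} if it has no dip.
\end{definition}

A dip of length two is a node with two higher neighbors. A dip of length three comes from two adjacent non-pivots in the same layer. Thus an $H$-decomposition is strict exactly when
\begin{equation}\label{eq:strict}
\text{each non-pivot has just one higher neighbor, and no non-pivot neighbor in its layer.}
\end{equation}
This is the condition of \cite[Definition 3.2]{GLMPU23}.

\begin{definition}[Estimate and Height]\label{def:estimate}
Let $\lambda=19/20$ and $\beta=1.003$. For $v\in V(G)$ let
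\[
W(v)=\sum_{y}\lambda^{d(v,y)},
\]
where $y$ ranges over the component of $v$. An \emph{estimate} for $G$ is a function $w$ with $\max\{1,W(v)-1/30\}\le w(v)\le W(v)$ for all $v$. Given an estimate, the \emph{height} of $v$ is $h(v)=\log_\beta w(v)$.
\end{definition}

Fix an estimate for the rest of the section.

\begin{lemma}[Heights of Neighbors]\label{lem:height}
Let $v$ be a node of $G$.
\begin{enumerate}
\item[(i)] Any two distinct neighbors $x_1,x_2$ of $v$ satisfy $h(x_1)+h(x_2)<2h(v)+1$.
\item[(ii)] Among any three distinct neighbors of $v$, one has height at most $h(v)-4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_j$ be distinct neighbors of $v$, where $j\in\{2,3\}$, and put $c_j=\lambda^{-1}+(j-1)\lambda<3$. Consider a node $y$ in the component of $v$. At most one $x_i$ is one step closer to $y$ than $v$ is, and the others are one step farther. Hence
\[
\sum_{i}\lambda^{d(x_i,y)}\le c_j\,\lambda^{d(v,y)}.
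\]
For $y=v$ the two sides differ by $\lambda^{-1}-\lambda>1/10$. Summing over $y$ gives
\[
\sum_i w(x_i)\le\sum_i W(x_i)\le c_jW(v)-\frac1{10}\le c_j\,w(v).
\]
For $j=2$, the AM--GM inequality yields $w(x_1)w(x_2)\le(c_2/2)^2w(v)^2$, and $(c_2/2)^2<1.0014^2<\beta$. For $j=3$, some $i$ has $w(x_i)\le(c_3/3)\,w(v)$, and $c_3/3<0.985<1-4\cdot0.003\le\beta^{-4}$. Both claims follow by taking logarithms.
\end{proof}

\begin{lemma}[Layers from Heights]\label{lem:layers}
Let $\ell_0(v)=1+\lfloor h(v)/2\rfloor$, and let $D$ be the set of inner nodes of dips of $\ell_0$. Define $\ell=\ell_0+1$ on $D$ and $\ell=\ell_0$ elsewhere. Then $\ell$ is a strict $H$-decomposition of $G$ with $O(\log n)$ layers.
\end{lemma}

\begin{proof}
There are $O(\log n)$ layers because $1\le w\le n$. By Lemma~\ref{lem:height}(ii), each node $v$ has at most two neighbors $x$ with $\ell_0(x)\ge\ell_0(v)-1$. Nodes move up by at most one layer, so $\ell$ is an $H$-decomposition. The same bound shows the following.
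\begin{itemize}
\item[$(*)$] If $v$ is an inner node of a dip of $\ell_0$, then every neighbor $x$ of $v$ outside that dip has $\ell_0(x)\le\ell_0(v)-2$.
\end{itemize}

We claim that each dip of $\ell_0$ lies within one layer of $\ell$. Write the dip as $(x,u,v,y)$, with $u=v$ if its length is two. Applying Lemma~\ref{lem:height}(i) at each inner node and adding, we get
\[
\bigl(h(x)-h(u)\bigr)+\bigl(h(y)-h(v)\bigr)<2.
\]
Both differences are positive, so both are less than $2$. Thus $x$ and $y$ are exactly one layer above $u$ and $v$ in $\ell_0$. By $(*)$, no node of $D$ has a neighbor exactly one layer below it in $\ell_0$. So $x$ and $y$ stay in place while $u$ and $v$ move up, which proves the claim.

By the claim and $(*)$, all nodes of $D$ are pivots of $\ell$. Now suppose that $\ell$ has a dip $P$. Its inner nodes are not pivots, so they lie outside $D$. Let $x$ be an end of $P$, and $u$ its neighbor on $P$. If $x\notin D$, then $\ell_0(x)=\ell(x)>\ell(u)=\ell_0(u)$. If $x$ is an inner node of a dip of $\ell_0$, then $u$ is outside that dip by the claim, and $(*)$ again gives $\ell_0(x)>\ell_0(u)$. Hence $P$ is also a dip of $\ell_0$. This puts its inner nodes in $D$, a contradiction.
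\end{proof}

\section{Computing the Decomposition in \mpc}\label{sec:mpc}

We use the following subroutine, which is proved in Section~\ref{sec:exp}.

\begin{lemma}[Computing an Estimate]\label{lem:estimate}
If $G$ has at most $n/\log^2n$ nodes, then an estimate for $G$ can be computed deterministically in $O(\log\log n)$ low-space \mpc rounds with $O(n)$ global space.
\end{lemma}

To apply it, we first shrink the input. A \emph{branch node} is a node of degree at least three. A \emph{link} is a path of length two or three whose ends are branch nodes and whose inner nodes have degree two. A \emph{peeling step} keeps the branch nodes and the inner nodes of links, and removes all other nodes.

\begin{lemma}[Peeling]\label{lem:peel}
A peeling step keeps at most three quarters of the nodes of a forest $G$. Placing the removed nodes in a new layer below a strict $H$-decomposition of the kept forest gives a strict $H$-decomposition of $G$.
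\end{lemma}

\begin{proof}
Let $t$ be the number of branch nodes. Replacing each link by an edge gives a forest on the branch nodes. So there are at most $t$ links, and at most $3t$ nodes are kept. A forest with $t$ branch nodes has at least $t$ leaves, and all leaves are removed. This proves the first statement.

The new layering is an $H$-decomposition, since removed nodes have degree at most two and kept nodes gain only lower neighbors. The kept forest contains no dip, so a dip must have removed inner nodes and kept ends. An inner node of a link has no removed neighbor, so both ends are branch nodes. Then the dip is a link, and its inner nodes would have been kept.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Apply $\lceil2\log_{4/3}\log n\rceil$ peeling steps to $F$, and let the nodes removed in step $i$ form layer $i$. By Lemma~\ref{lem:peel}, the remaining forest $G$ has at most $n/\log^2n$ nodes. Compute an estimate for $G$ by Lemma~\ref{lem:estimate}, and place the layers of Lemma~\ref{lem:layers} above the peeled layers. Repeated use of Lemma~\ref{lem:peel} shows that the result is a strict $H$-decomposition of $F$. It has $O(\log n)$ layers.

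A node of degree two is an inner node of a link exactly if it has two branch neighbors, or if it and a neighbor of degree two each have one. A node is in $D$ exactly if, under $\ell_0$, it has two higher neighbors, or it and a neighbor in its layer each have one. Both tests amount to counting marked neighbors a constant number of times. Hence each peeling step, and the computation of $\ell$ from $w$, takes $O(1)$ rounds and $O(n)$ global space.
\end{proof}

\section{From Layers to Coloring, MIS, and Matching}\label{sec:coloring}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a strict $H$-decomposition of $F$ with $L=O(\log n)$ layers by Theorem~\ref{thm:decomp}. All the steps below use $O(1)$ words per node and edge.

\medskip\noindent\textbf{Coloring.}
Adjacent pivots share a layer, so the pivots induce a graph of maximum degree two. Color them with $\{1,2,3\}$ by Fact~\ref{fact:linial}.

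By \eqref{eq:strict}, a non-pivot $v$ has a unique higher neighbor $p(v)$. It has at most one neighbor in its own layer, and such a neighbor is a pivot. For a color $a$, let $g_v(a)$ be the least color that differs from $a$ and from the color of that pivot, if there is one. Extend the coloring $c$ to the non-pivots, from the top layer down, by the rule
\begin{equation}\label{eq:color}
c(v)=g_v\bigl(c(p(v))\bigr).
\end{equation}
An edge joins two pivots, or a non-pivot and a pivot in one layer, or a non-pivot $v$ and $p(v)$. In each case its endpoints get different colors.

We evaluate the rule by pointer jumping. For a pivot $v$, let $p(v)=v$ and let $g_v$ be the identity. Replacing every pair $(p(v),g_v)$ simultaneously by $(p(p(v)),\,g_v\circ g_{p(v)})$ costs one lookup per node and preserves \eqref{eq:color}. After $\lceil\log_2L\rceil=O(\log\log n)$ repetitions every pointer leads to a pivot, and \eqref{eq:color} gives all colors.

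\medskip\noindent\textbf{MIS.}
For $i=1,2,3$ in turn, select every node of color $i$ that has no selected neighbor. The selected set is independent and maximal.

\medskip\noindent\textbf{Maximal Matching.}
Direct each edge toward the endpoint with the lexicographically larger pair (layer, identifier). Each node has at most two out-neighbors. Go through the six pairs $(i,j)\in\{1,2,3\}\times\{1,2\}$. In step $(i,j)$, each unmatched node of color $i$ proposes to its $j$-th out-neighbor, if that neighbor exists and is unmatched. Each node that receives proposals is matched to one proposer. Nodes of color $i$ receive no proposal in this step, so we maintain a matching. Every edge is considered in some step, and after that step at least one of its endpoints is matched. The final matching is therefore maximal.
\end{proof}

\section{Exponentiation by Counting Paths}\label{sec:exp}

It remains to prove Lemma~\ref{lem:estimate}. Let $G$ have $n'\le n/\log^2n$ nodes. In this section, paths are directed, have at least one edge, and are stored as sequences of nodes. An \emph{arc} is a path of length one, so each edge has two arcs. The radius $r$ will always be $O(\log n)$. Consequently, $O(rn')$ paths of length $O(r)$ occupy $O(n)$ words, and the operations of Section~\ref{sec:prelim} apply to them.

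\begin{definition}[Table]\label{def:table}
An \emph{$r$-table} labels one arc of every edge \emph{light} and the other \emph{heavy}, and lists all paths of length at most $r$ that start with a light arc. The labeling must be such that there are at most $2rn'$ of these paths.
\end{definition}

We show how to turn an $r$-table into a $2r$-table in $O(1)$ rounds.

\subsection{Cutting Paths into Pieces}

Fix an $r$-table. A \emph{piece} is a path of length at most $r$ of one of two types. A \emph{light piece} starts with a light arc, and a \emph{heavy piece} consists entirely of heavy arcs. A piece $R$ \emph{may follow} a piece $Q$ if their concatenation $QR$ is a path and
\[
|Q|=r,\qquad\text{or}\qquad Q\text{ is heavy and }R\text{ is light.}
\]
A \emph{chain} is a nonempty sequence of pieces in which each piece may follow the one before it.

\begin{lemma}[Unique Cutting]\label{lem:cut}
Concatenation is a bijection from chains to paths. The chain of a path of length at most $2r$ has at most four pieces.
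\end{lemma}

\begin{proof}
A chain concatenates to a walk that never immediately reverses an arc. In a forest such a walk is a path. Conversely, every arc is a piece, and every nonempty prefix of a piece is a piece. If $Q$ and $R$ are pieces and $QR$ is a path, then $R$ may follow $Q$ exactly when $Q$ extended by the first arc of $R$ is not a piece. So every path has exactly one chain, obtained by repeatedly cutting off the longest prefix that is a piece.

If a piece of a chain is shorter than $r$ and has a successor, then it is heavy and its successor is light. Hence, of two consecutive pieces that both have successors, at least one has length $r$. In a chain of five or more pieces, the first four therefore have total length more than $2r$.
\end{proof}

For an arc $e$, let $\cP(e)$ be the set of paths that start with $e$ and whose chain has at most four pieces. It contains every path of length at most $2r$ that starts with $e$, and no path longer than $4r$.

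\subsection{Counting and Listing}

\begin{lemma}[Counting and Listing]\label{lem:count}
Given an $r$-table with $r=O(\log n)$, each of the following takes $O(1)$ rounds and $O(n)$ global space.
\begin{enumerate}
\item[(i)] For $z\in\{1,\lambda\}$, computing $\sum_{P\in\cP(e)}z^{|P|}$ for all arcs $e$.
\item[(ii)] Listing $\bigcup_{e\in A}\cP(e)$ for a given set $A$ of arcs with $\sum_{e\in A}|\cP(e)|\le4rn'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The light pieces are the entries of the table. The heavy pieces are the reverses of the entries that consist entirely of light arcs, and we find these by looking up every arc of every entry. This gives a list of all pieces, of which there are at most $4rn'$.

Sort the pieces by (first node, type, second node). The pieces that start with a given arc form one range of this list. Suppose that $Q$ ends with the arc $(u,v)$. The pieces that may follow $Q$ are those with first node $v$, with a type that $Q$ permits, and with second node other than $u$. They form at most four ranges, whose bounding keys can be read off $Q$.

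(i) Give a chain of total length $s$ the weight $z^s$. Let $f_j(Q)$ be the total weight of the chains of at most $j$ pieces whose first piece is $Q$. Then
\[
f_1(Q)=z^{|Q|},\qquad
f_{j+1}(Q)=z^{|Q|}\Bigl(1+\sum_{R\text{ may follow }Q}f_j(R)\Bigr).
\]
Three batches of range sums give $f_4$. By Lemma~\ref{lem:cut}, the value required for $e$ is the sum of $f_4(Q)$ over the pieces $Q$ that start with $e$, which is one more range sum. All numbers involved are integer multiples of $20^{-4r}$ and are at most polynomial in $n$. So each is stored exactly in $O(1)$ words.

(ii) Start with the one-piece chains whose first arc is in $A$. For $j=1,2,3$, use range listing to extend each chain of $j$ pieces by every piece that may follow its last piece, keeping the shorter chains as well. By Lemma~\ref{lem:cut}, this produces each path of $\bigcup_{e\in A}\cP(e)$ exactly once, and nothing else. In particular, we never hold more than $4rn'$ chains.
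\end{proof}

\subsection{Doubling the Radius}

\begin{lemma}[Doubling]\label{lem:double}
Given an $r$-table with $r=O(\log n)$, a $2r$-table can be computed in $O(1)$ rounds with $O(n)$ global space.
\end{lemma}

\begin{proof}
Compute all sizes $|\cP(e)|$ by Lemma~\ref{lem:count}(i) with $z=1$. From each edge, put the arc with the smaller size into $A$, breaking ties by identifiers.

For the analysis only, root every component of $G$, and let $B$ be the set of arcs that point away from the root. A path that starts with an arc of $B$ keeps moving away from the root, so it is determined by its last node and its length. Since $B$ also contains one arc of each edge,
\[
\sum_{e\in A}|\cP(e)|\le\sum_{e\in B}|\cP(e)|\le4rn'.
\]
Thus Lemma~\ref{lem:count}(ii) lists $\bigcup_{e\in A}\cP(e)$. Discard the paths longer than $2r$, and take $A$ as the new set of light arcs. The list now consists of all paths of length at most $2r$ that start with a light arc, and it has at most $2(2r)n'$ entries.
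\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Call an arc light if it points to the endpoint with the larger identifier. The light arcs then form a $1$-table. Apply Lemma~\ref{lem:double} until $\lambda^{r}\le1/(30n)$. This takes $O(\log\log n)$ steps and ends with $r=O(\log n)$. Now use Lemma~\ref{lem:count}(i) with $z=\lambda$, followed by a range sum, to compute
\[
w(v)=1+\sum_{e\text{ leaving }v}\ \sum_{P\in\cP(e)}\lambda^{|P|}
\]
for every node $v$. The paths that start at $v$ correspond one-to-one to the other nodes of its component. So $w(v)$ is at least $1$ and is a partial sum of $W(v)$. The omitted terms belong to nodes at distance more than $2r$ from $v$, and they add up to at most $n\lambda^{2r}\le1/30$. Hence $w$ is an estimate for $G$.
\end{proof}

\end{document}
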